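# Exact Sampling from Unreliable Counts by Replaying Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling produces exact samples, but only from an upper bound that is certain to hold. Randomized approximate counting produces estimates that are tight but occasionally wrong. We show that such estimates suffice for exact sampling. Suppose that solutions are strings with computable integer weights, not all zero, and that independent calls to a black box estimate the total weight under any prefix within a known factor $C$ with probability $3/4$. Then an exactly distributed solution can be drawn with an expected number of calls polynomial in $C$, the string length, the alphabet size, and the bit length of the weights. Consequently, a self-reducible problem has a fully polynomial randomized approximation scheme if and only if its solvable instances admit exactly uniform sampling in expected polynomial time. The classical equivalence of Jerrum, Valiant, and Vazirani yields only almost uniform samples. We also prove that no black-box reduction can replace expected time by worst-case time.

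## 1. Introduction

An *exact sampler* outputs each object $x$ with probability exactly proportional to its weight $a(x)$. The basic tool for building one is rejection sampling. For self-reducible problems, such as counting perfect matchings, it is driven by *nesting* upper bounds: the bound for a set must be at least the sum of the bounds for its parts (Huber, 2006; Kuck et al., 2019).

Harviainen & Koivisto (2024) use the same bounds to guide *importance sampling*. Their estimator of the permanent is faster than its rejection counterpart, but it no longer returns exact samples. Both methods pay for the gap between the bound and the true sum, and good nesting bounds are known for few problems.

Tight estimates are far more common than tight bounds. Many problems have a *fully polynomial randomized approximation scheme* (FPRAS), which achieves relative error $\epsilon$ with probability $3/4$ in time polynomial in the input size and $1/\epsilon$. For self-reducible problems, Jerrum et al. (1986) proved that an FPRAS is equivalent to *almost* uniform sampling. To obtain *exactly* uniform samples, they needed an approximate counter that never fails. The difficulty is that a failed run cannot be recognized. Repetition makes failures rare, but any positive failure probability can bias the sample.

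We ask whether the certainty is needed at all, and we show that it is not. Let the solutions be strings of length $\ell$ over $m$ symbols, with integer weights at most $M$ and positive total weight. Suppose a black box estimates the weight under any prefix within a factor $C$ with probability $3/4$. Calls are independent, and the box may return anything when it fails. Our main result, Theorem 3.4, draws an exact sample with

$$O\big(C^5\ell^2 m\log(C\ell m)+C^2\log M\big)$$

calls in expectation. It follows that randomized approximate counting and exact sampling in expected polynomial time are equivalent for all self-reducible problems (Corollary 3.5). The overhead depends on the size of a solution and not on the running time of the counter, so the reduction also preserves exponential and fine-grained time bounds.

The proof rests on a general result about importance sampling. We let the sampler propose an object, and then we *replay* it on that object with fresh randomness. The replay gives a coin whose unknown bias is exactly the distortion in the proposal probability, with all failures of the counter averaged in. We cancel the distortion by dividing by this bias. Division requires a second coin whose bias is certainly smaller. We construct one from the same unreliable estimates, and it works even when our initial guess of the total weight is wrong.

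The running time of our sampler is unbounded, and this is unavoidable. With a bounded number of queries, a black-box exact sampler needs $\Omega(2^\ell)$ of them, however rarely the counter errs (Theorem 5.2).

## 2. Replaying Importance Sampling

We first describe the importance samplers to which the method applies. We then show how to divide two coins and use this to make the samples exact.

Throughout, calls to a randomized procedure are independent, and the distribution of an answer depends only on the argument of the call. We will often use the following consequence of Hoeffding's inequality. If $R$ is odd and each of $R$ independent values lies in an interval with probability at least $3/4$, then their median lies outside the interval with probability at most $\mathrm e^{-R/8}$.

### 2.1. Trials and Replays

Let $\Omega$ be a finite set with weights $a(x)\ge0$ and total weight $Z>0$. An *exact sample* equals $x$ with probability $a(x)/Z$.

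**Definition 2.1.** A *replayable sampler* consists of two randomized procedures. A *trial* returns a pair $(X,Y)$ with $X\in\Omega$ and $Y\ge0$, where $Y=0$ whenever $a(X)=0$. A *replay* takes an object $x$ with $a(x)>0$ and returns a number $Y_x>0$. For every such $x$ and every nonnegative function $g$, we require

$$\mathbb E\big[Y\,g(Y)\,\mathbf 1\{X=x\}\big]=a(x)\,\mathbb E\big[g(Y_x)\big].\tag{1}$$

The sampler has *spread* $\kappa\ge1$ if $\Pr(Y_x\le\kappa Z)\ge1/2$ for every such $x$.

Taking $g=1$ shows that $\mathbb E[Y]=Z$. Ordinary importance sampling with a proposal distribution $q$ is replayable, with $Y=a(X)/q(X)$ and $Y_x=a(x)/q(x)$. The definition also allows the proposal itself to be random. The weights need not be bounded, and the threshold $\kappa Z$ is unknown to the algorithm because $Z$ is.

We also need a rough idea of the size of $Z$. A *scale estimate of quality* $\beta\ge1$ is a random variable $V>0$ with

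$$\mathbb E[V]\le\beta Z\qquad\text{and}\qquad\mathbb E[1/V]\le\beta/Z.\tag{2}$$

Any single draw of $V$ may be far from $Z$.

### 2.2. Dividing Two Coins

Suppose we can flip two coins whose unknown probabilities of heads are $r$ and $h$. Algorithm 1 simulates a coin with probability $r/h$. It adapts the random walk method of Huber (2016; 2017) and needs no lower bound on $h$. Its parameters are

$$\lambda_k:=2-2^{-k}\qquad\text{and}\qquad H_k:=2^{k+3}.$$

**Algorithm 1** Quotient coin

```
Input: Coins with unknown biases r and h.
Output: 1 or 0.
i ← 1
for k ← 0, 1, 2, ... do
    while 0 < i < H_k do
        with probability λ_k / (1 + λ_k):
            flip the r-coin; on heads, i ← i − 1
        otherwise:
            flip the h-coin; on heads, i ← i + 1
    end while
    if i = 0 then return 1
    with probability 1 − (λ_k / λ_{k+1})^{H_k}: return 0
end for
```

**Lemma 2.2.** *If $0<r\le h/4$, then Algorithm 1 returns $1$ with probability $r/h$ and uses at most $66/h$ flips in expectation.*

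*Proof.* Call iteration $k$ of the outer loop *stage* $k$, and let $t_k:=\lambda_kr/h\le1/2$. A flip in stage $k$ changes $i$ in expectation by

$$\frac{h-\lambda_kr}{1+\lambda_k}\ge\frac h6.$$

Since $i$ never exceeds $H_k$ in this stage, optional stopping bounds its expected number of flips by $6H_k/h$. We have $\lambda_k/\lambda_{k+1}\le1-2^{-k-2}$, so the algorithm continues past a stage with probability at most $\mathrm e^{-2}$. It therefore terminates almost surely, and the expected number of flips is at most

$$\sum_{k\ge0}\mathrm e^{-2k}\cdot\frac{6\cdot2^{k+3}}h=\frac{48}{(1-2\mathrm e^{-2})h}\le\frac{66}h.$$

For correctness, follow the quantity $t_k^{\,i}$, and set it to the returned value once the algorithm stops. A flip changes it in expectation by

$$\frac{t_k^{\,i-1}(1-t_k)}{1+\lambda_k}\,(\lambda_kr-ht_k)=0.$$

At $i=0$ it equals the returned value $1$. At $i=H_k$ its expectation is preserved, because

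$$t_k^{H_k}=(\lambda_k/\lambda_{k+1})^{H_k}\,t_{k+1}^{H_k}.$$

The quantity is thus a martingale with values in $[0,1]$, and the expected output equals its initial value $t_0=r/h$. □

### 2.3. Guarantees

Algorithm 2 draws one scale estimate $c$ and keeps it. It then repeats trials until one passes two tests.

**Algorithm 2** Exact sampling by replaying

```
Input: A replayable sampler, a scale estimate V, numbers κ and β.
Output: An exact sample.
c ← a draw of V
loop
    (X, Y) ← a trial
    with probability Y / (Y + c):
        run Algorithm 1 on the coins below
        if it returns 1 then return X
end loop

h-coin: Replay X to get Y_X. Heads with probability c / (c + Y_X).
r-coin: With probability 1 / (16βκ), draw a fresh V and give heads
        with probability c / (c + V). In all other cases give tails.
```

**Theorem 2.3.** *Given a replayable sampler of spread $\kappa$ and a scale estimate of quality $\beta$, where $\kappa$ and $\beta$ are known, Algorithm 2 returns an exact sample. In expectation, it uses $O(\beta^3\kappa)$ trials and replays and $O(\beta^2)$ draws of $V$.*

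*Proof.* Fix an arbitrary $c>0$. For a proposed object $x$, the biases of the two coins are

$$h(x)=\mathbb E\Big[\frac c{c+Y_x}\Big]\qquad\text{and}\qquad r=\frac\rho{16\beta\kappa},\quad\text{where}\quad\rho:=\mathbb E\Big[\frac c{c+V}\Big].$$

We first check the assumption of Lemma 2.2. The spread gives

$$h(x)\ge\frac c{2(c+\kappa Z)}.$$

We have $\rho\le1$, and also $\rho\le c\,\mathbb E[1/V]\le\beta c/Z$ by (2). Hence

$$\rho\cdot\frac{c+\kappa Z}c\le1+\beta\kappa\le2\beta\kappa,$$

and so

$$0<r\le\frac c{8(c+\kappa Z)}\le\frac{h(x)}4.$$

This holds for every $c$, regardless of how far it is from $Z$.

Apply (1) with $g(y)=1/(y+c)$. It shows that an iteration of the loop calls Algorithm 1 with $X=x$ with probability $a(x)h(x)/c$. By Lemma 2.2, the iteration returns $x$ with probability

$$\frac{a(x)\,h(x)}c\cdot\frac r{h(x)}=\frac rc\,a(x).$$

The factor $r/c$ is positive and does not depend on $x$. Given $c$, the iterations are independent and identically distributed. The output is thus an exact sample for every $c$, and hence also for a random $c$.

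It remains to bound the cost. By Jensen's inequality and (2), we have $\rho\ge c/(c+\beta Z)$. The expected number of iterations is therefore

$$\frac c{rZ}\le16\beta\kappa\Big(\frac cZ+\beta\Big).$$

One iteration uses in expectation at most

$$\sum_{x:\,a(x)>0}\frac{a(x)h(x)}c\cdot\frac{66}{h(x)}=\frac{66Z}c$$

flips. By Wald's identity, the expected total number of flips is at most

$$\frac{66}r\le1056\,\beta\kappa\Big(1+\frac{\beta Z}c\Big).$$

Averaging over $c$ with (2) gives at most $32\beta^2\kappa$ trials and at most $1056\,\beta\kappa(1+\beta^2)$ flips. A flip uses at most one replay, and it draws $V$ with probability at most $1/(16\beta\kappa)$. □

If a crude range for $Z$ is known, the trials provide their own scale estimate.

**Corollary 2.4.** *Suppose a replayable sampler has a known spread $\kappa$, and we know $L>0$ and $K\ge2$ with $L\le Z\le KL$. Then an exact sample can be drawn with $O(\kappa\log K)$ trials and replays in expectation.*

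*Proof.* Let $Y':=Y\,\mathbf 1\{Y\le\kappa Z\}$. By (1), its mean $\mu$ is at least $Z/2$, and its variance is at most $\kappa Z\mu$. By Chebyshev's inequality, the average of $Y'$ over $\lceil64\kappa\rceil$ trials is at least $\mu/2\ge Z/4$ with probability at least $7/8$. The same then holds for the average of $Y$. By Markov's inequality, the latter average is at most $8Z$ with probability at least $7/8$.

Let $V$ be the median of $O(\log K)$ such averages of $Y$, clipped to $[L,KL]$, so that $V\notin[Z/8,8Z]$ with probability at most $1/K$. Then

$$\mathbb E[V]\le8Z+L\le9Z\qquad\text{and}\qquad\mathbb E[1/V]\le\frac8Z+\frac1{KL}\le\frac9Z.$$

Apply Theorem 2.3 with $\beta=9$. □

## 3. Sampling from Unreliable Counts

We now construct a replayable sampler of constant spread from any approximate counter, and then list some consequences.

### 3.1. Noisy Counters

Let $\Omega=[m]^\ell$ with $m\ge2$. The weights are integers $a(x)\in\{0,\dots,M\}$ that we can evaluate, and $Z\ge1$. Write $K:=m^\ell M$. For a prefix $s$, let $a(s)$ be the total weight of the strings that begin with $s$.

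**Definition 3.1.** Let $C\ge1$ be an integer. A *noisy counter with factor* $C$ is a randomized procedure that, on any prefix $s$, returns a number in $[a(s)/C,\;C\,a(s)]$ with probability at least $3/4$.

We may assume that the answers are integers in $[0,K]$, since rounding up and clipping preserve the guarantee.

To avoid dividing by zero, we work with the smoothed weights

$$b(s):=a(s)+m^{-|s|}.$$

They satisfy $b(s)=\sum_{j\in[m]}b(sj)$ for $|s|<\ell$, and the empty prefix has smoothed weight $Z+1\le2Z$.

Let $N:=C^2\ell$, and let $R$ be the least odd integer with $R\ge8\ln(4Nm\ell)$. An *estimate* of a prefix $s$ with $|s|<\ell$ is the median of $R$ fresh answers of the counter, plus $m^{-|s|}$. For a complete string $s$, the estimate is the exact value $b(s)$. Estimates are always positive. Call an estimate *good* if it lies in $[b(s)/C,\;C\,b(s)]$. An estimate fails to be good with probability at most $1/(4Nm\ell)$.

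### 3.2. A Replayable Sampler

Algorithm 3 extends $N$ weighted prefixes, called *particles*, one symbol at a time.

**Algorithm 3** Trial

```
Input: A noisy counter.
Output: A pair (X, Y).
s[0,i] ← the empty prefix and w[0,i] ← 1/N, for all i in [N]
for k ← 1, ..., ℓ do
    u[i,j] ← a fresh estimate of the prefix s[k−1,i] j,
             for all i in [N] and j in [m]
    D[k] ← the sum of w[k−1,i] · u[i,j] over all (i, j)
    for p ← 1, ..., N do
        draw (i, j) with probability w[k−1,i] · u[i,j] / D[k]
        s[k,p] ← s[k−1,i] j
        w[k,p] ← D[k] / (N · u[i,j])
    end for
end for
X ← s[ℓ,1]
return (X, N · w[ℓ,1] · a(X))
```

We write $s_k^p$, $w_k^p$, and $D_k$ for the values in the algorithm. The *replay* of $x=x_1\cdots x_\ell$ runs the same algorithm with one change: in step $k$, the pair for $p=1$ is set to $(1,x_k)$ instead of being drawn. It returns $Y_x:=Nw_\ell^1\,a(x)$.

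**Lemma 3.2.** *The trial and the replay form a replayable sampler.*

*Proof.* Clearly $Y=0$ when $a(X)=0$. Fix $x$ with $a(x)>0$. The event $X=x$ is the disjoint union of $N^\ell$ events, one for each sequence $p_0,\dots,p_{\ell-1}\in[N]$. With $p_\ell:=1$, the event for a sequence says that particle $p_k$ draws the pair $(p_{k-1},x_k)$ in every step $k$.

Fix a sequence, and consider a complete record of estimates and draws in its event. The probability of the record is the product of the conditional probabilities of its random choices. If $u$ is the estimate for the pair $(p_{k-1},x_k)$ in step $k$, then the draw of particle $p_k$ contributes the factor

$$\frac{w_{k-1}^{p_{k-1}}\,u}{D_k}=\frac{w_{k-1}^{p_{k-1}}}{N\,w_k^{p_k}}.$$

The product of these $\ell$ factors telescopes to

$$\frac1{N^{\ell+1}\,w_\ell^1}=\frac{a(x)}{N^\ell\,Y}.$$

The remaining factors give the probability of the same record in a run where these $\ell$ draws are forced. The algorithm treats the particles of each step symmetrically, so in that run $Y$ has the distribution of $Y_x$. Each sequence therefore contributes $a(x)N^{-\ell}\,\mathbb E[g(Y_x)]$ to the left-hand side of (1). Summing over the sequences proves (1). □

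The lemma uses no accuracy of the estimates. Accuracy matters only for the spread.

**Lemma 3.3.** *The sampler has spread $22$.*

*Proof.* Fix $x$ with $a(x)>0$. For the analysis, consider a modified replay in which each estimate of a prefix $s$ that is not good is replaced by $b(s)$. A replay computes $Nm\ell$ estimates, so the two versions can be coupled to agree with probability at least $3/4$.

In the modified replay, let

$$G_k:=\sum_{p=1}^Nw_k^p\,b(s_k^p),$$

so that $G_0\le2Z$. Condition on everything up to and including the estimates of step $k$. Each particle $p\ge2$ contributes to $G_k$ in expectation

$$\sum_{i,j}\frac{w_{k-1}^i\,u[i,j]}{D_k}\cdot\frac{D_k}{N\,u[i,j]}\cdot b(s_{k-1}^ij)=\frac{G_{k-1}}N.$$

Since all estimates are good, we have $D_k\le C\,G_{k-1}$. The forced particle thus contributes

$$\frac{D_k}N\cdot\frac{b(s_k^1)}{u[1,x_k]}\le\frac{C^2\,G_{k-1}}N=\frac{G_{k-1}}\ell.$$

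Hence $\mathbb E[G_k]\le(1+1/\ell)\,\mathbb E[G_{k-1}]$, and so $\mathbb E[G_{\ell-1}]\le2\mathrm eZ$.

The estimates of the last step are exact, which gives

$$Y_x=D_\ell\,\frac{a(x)}{b(x)}\le D_\ell=G_{\ell-1}.$$

By Markov's inequality, the modified replay has $Y_x>8\mathrm eZ$ with probability at most $1/4$. The actual replay therefore has $Y_x\le8\mathrm eZ<22Z$ with probability at least $1/2$. □

**Theorem 3.4.** *Let the weights on $[m]^\ell$ be integers in $\{0,\dots,M\}$, not all zero. Given a noisy counter with a known factor $C$, an exact sample can be drawn with*

$$O\big(C^5\ell^2m\log(C\ell m)+C^2\log M\big)$$

*calls to the counter in expectation. The expected number of weight evaluations, fair random bits, and other bit operations is polynomial in $C$, $\ell$, $m$, and $\log M$.*

*Proof.* Call the counter $O(\log K)$ times on the empty prefix, so that the median of the answers lies outside $[Z/C,CZ]$ with probability at most $1/K$. Let $V$ be the maximum of this median and $1$. Both $V$ and $Z$ lie in $[1,K]$, so

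$$\mathbb E[V]\le CZ+1\le(C+1)Z\qquad\text{and}\qquad\mathbb E[1/V]\le\frac CZ+\frac1K\le\frac{C+1}Z.$$

Apply Theorem 2.3 with $\kappa=22$ and $\beta=C+1$. It uses $O(C^3)$ trials and replays, each making at most $Nm\ell R$ calls. It also uses $O(C^2)$ draws of $V$, each making $O(\ell\log m+\log M)$ calls. This gives the stated bound.

All numbers are rational. Each estimate has $O(\log K)$ bits, and for $k\ge2$ the ratio $D_k/D_{k-1}$ is $1/N$ times a sum of $Nm$ ratios of estimates. The numbers in Algorithms 2 and 3 thus have polynomial length. A random choice with such probabilities can be made exactly from fair bits in expected polynomial time.

Stage $k$ of Algorithm 1 needs $\mathrm{poly}(k)$ extra work per flip. Its final test can be done with $H_k$ coins of bias $\lambda_k/\lambda_{k+1}$. The stage is reached with probability at most $\mathrm e^{-2k}$, so the extra work is $O(1/h)$ in expectation, the same order as the number of flips. □

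### 3.3. Consequences

Consider a polynomial-time relation between instances and solutions that is *self-reducible* in the sense of Jerrum et al. (1986). All solutions of an instance then have the same polynomial length. Moreover, the number of solutions with a given prefix is the sum of the solution counts of polynomially many instances, which are no larger than the original and can be found in polynomial time.

**Corollary 3.5.** *For every self-reducible relation, the following are equivalent.*

1. *A randomized polynomial-time algorithm estimates the number of solutions within a polynomial factor with probability at least $3/4$.*
2. *The number of solutions has an FPRAS.*
3. *On every instance that has a solution, an exactly uniform solution can be drawn in expected polynomial time.*

*Proof.* Clearly 2 implies 1. Assume 1. To estimate the number of solutions with a given prefix, estimate the count of each corresponding instance by a median of repeated runs and add the results. This is a polynomial-time noisy counter with a polynomial factor, so Theorem 3.4 gives 3.

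Finally, assume 3, with expected time at most $T$. Stopping the sampler after $T/\eta$ steps changes its output distribution by at most $\eta$ in total variation. The reduction of Jerrum et al. (1986) estimates the count as a product of polynomially many ratios, each of at least inverse polynomial size. An inverse polynomial $\eta$ therefore gives an FPRAS. If the sampler produces no valid solution, the scheme returns zero. □

Theorem 3.4 needs only a counter for prefixes, and it never looks inside that counter. Some examples follow, each for instances that have a solution.

- **Matchings.** Deciding the status of some edges of a graph leaves a perfect matching problem on a subgraph. Hence the FPRAS in the recent preprint of OpenAI (2026) yields exactly uniform perfect matchings of general graphs in expected polynomial time. The same holds for matchings of any given size $k$ in an $n$-vertex graph. Add $n-2k$ new vertices, adjacent to all old ones and not to each other. Each $k$-matching then extends to exactly $(n-2k)!$ perfect matchings.

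- **Languages and circuits.** Nondeterministic automata, context-free grammars, and decomposable negation normal form circuits are closed under fixing a prefix, with polynomial growth in size. The schemes of Arenas et al. (2021) and Meel & de Colnet (2024) thus yield exactly uniform words of a given length and exactly uniform satisfying assignments in expected polynomial time.

- **Other time bounds.** If a constant-factor counter takes time $T$ on every prefix, and a weight can be evaluated in time $T$, then exact sampling takes expected time $T\cdot\mathrm{poly}(\ell,m,\log M)$. Exponential-time counters keep their base. For unweighted solutions of $O(\log n)$ bits, the overhead is polylogarithmic in $n$.

- **Unreliable oracles.** The hashing method of Stockmeyer (1985) builds a noisy counter for any NP relation from an NP oracle, and majority voting lets the oracle err independently with probability $1/4$ on each call. Such an oracle therefore suffices for exactly uniform witnesses in expected polynomial time.

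## 4. Relation to Previous Work

We next compare the method with other routes to exact samples and identify the ideas that it borrows.

### 4.1. Nesting Bounds

With a nesting bound $U\ge Z$, self-reducible rejection sampling needs $U/Z$ trials per sample on average (Huber, 2006; Kuck et al., 2019). Harviainen & Koivisto (2024) show that the weights of the corresponding importance sampler are at most $U$. They also observe that for a naive bound, this can greatly overstate the actual weights.

In Corollary 2.4, we may take $L$ to be the weight of any one solution and $K=2U/L$. A loose bound then costs only a logarithmic factor. The corollary does require a valid spread $\kappa$, and it does not supply one for the naive bound.

### 4.2. Counting and Sampling

Jerrum et al. (1986) obtain exactly uniform samples from a sufficiently accurate deterministic counter, and almost uniform samples from an FPRAS. Sinclair & Jerrum (1989) show that a polynomial approximation factor is enough for almost uniform sampling, so the equivalence of 1 and 2 in Corollary 3.5 is theirs. The new implication is the one to 3. Bellare et al. (2000) generate exactly uniform NP witnesses with an oracle that makes no errors.

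### 4.3. Correction by Brute Force

The closest earlier result is due to Göbel et al. (2024). They make an approximate sampler exact by computing its output distribution with a slow algorithm on rare occasions. This gives exact samplers from spectral gaps of Markov chains, and one for bipartite perfect matchings based on the scheme of Jerrum et al. (2004).

When the counter is a classical program, its random bits can be enumerated, so their technique offers another possible route to the polynomial-time statement. The failure probability must then be made smaller than the inverse of the enumeration time, which costs a factor that grows with the number of random bits. Our reduction never computes an output distribution. This is why it preserves general time bounds and applies to counters that are available only as oracles.

### 4.4. Particles and Bernoulli Factories

Algorithm 3 is a particle filter, and its replay is the conditional particle filter of Andrieu et al. (2010). Lemma 3.2 is their change of measure, and Lemma 3.3 is in the spirit of the bounds of Andrieu et al. (2018).

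Procedures that turn coins of unknown bias into new coins are called Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005). Algorithm 1 combines Huber's random walk (2016; 2017) with the two-coin step of Gonçalves et al. (2017).

Lee et al. (2014) were the first, to our knowledge, to combine conditional particle filters with Bernoulli factories for exact sampling. They add an artificial state to a Markov chain and require a known lower bound on the probability of moving to it. In our setting, this corresponds to a known lower bound on $h(x)$, and a useful one would require $c$ to be certainly not much smaller than $Z$. Our new step is to replace the known number by the unknown bias $r$, which shrinks along with $h(x)$ when $c$ is too small.

## 5. Lower Bounds

We first show that the cost in Corollary 2.4 is optimal up to a constant factor when $K$ is large, say $K\ge100\kappa^2$.

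**Theorem 5.1.** *Let $\kappa\ge2$ be an integer and $K\ge2$. Consider an algorithm that is exact under the assumptions of Corollary 2.4 and accesses the input only through trials, replays, and weight evaluations. On some input, its expected number of calls is at least*

$$\frac\kappa6\ln\frac K{2\kappa}-\frac12.$$

*Proof.* Let $\Omega=[n]$, where $n\ge3(2\kappa\ln K+1)$ is a multiple of $\kappa$, and let $L=n$. Use the uniform proposal, so that $Y_x=n\,a(x)$ and each call reveals the weight of one object.

One valid input has all weights equal to $1$. For each set $S\subseteq\Omega$ of size $n/\kappa$, another input has weight $K$ on $S$ and weight $1$ elsewhere. It is valid because $n\le Z\le Kn$ and $nK\le\kappa Z$.

Let $t$ be the expected number of calls on the first input. We may assume $t\le\kappa\ln K$. With probability at least $1/2$, the run involves at most $2t+1\le n/3$ objects, including its output. A uniformly random $S$ avoids all of them with probability at least

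$$\Big(1-\frac3{2\kappa}\Big)^{2t+1}\ge\mathrm e^{-3(2t+1)/\kappa}.$$

In that case the runs on the two inputs coincide. Hence, for some $S$, the output lies outside $S$ with probability at least $\frac12\mathrm e^{-3(2t+1)/\kappa}$. For an exact sample, this probability is at most $\kappa/K$. Solving for $t$ gives the claim. □

Jerrum et al. (1986) define uniform generation with a worst-case time bound and allow the generator to give up with bounded probability. A sufficiently accurate counter that never fails provides such a generator. A black box that may fail does not, even if its answers are almost always exact.

**Theorem 5.2.** *Fix $\delta\in(0,1)$. Consider weights $a:\{0,1\}^\ell\to\{0,1\}$, not all zero, together with counters that return the exact value $a(s)$ with probability at least $1-\delta$. Suppose that on every such input, an algorithm makes at most $T$ weight evaluations and counter calls in total, gives up with probability at most $1/2$, and otherwise returns an exact sample. Then $T\ge(2^\ell-1)/4$.*

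*Proof.* Let $o$ be the all-zero string. Let $A$ be the input whose only solution is $o$, with a counter that is always exact. For $z\ne o$ and $\theta\in[0,1]$, let $A_{z,\theta}$ be the input with solutions $o$ and $z$ and the following counter. On each call, it gives the answer for $A$ with probability $\theta$ and the correct answer otherwise. This input is valid for $\theta\le\delta$.

Let $P_\theta(x)$ be the probability of the output $x$ on $A_{z,\theta}$. Each sequence of $T$ choices of the counter has positive probability at $\theta=\delta$, so the bound of $T$ queries holds for every such sequence. Conditioning on the sequence shows that $P_\theta(x)$ is a polynomial in $\theta$ on $[0,1]$. Exactness gives $P_\theta(o)=P_\theta(z)$ for all $\theta\in[0,\delta]$. The two polynomials are thus identical, and

$$P_1(o)=P_1(z).\tag{3}$$

Let $p_z$ be the probability that the run on $A$ evaluates the weight of $z$. Since $\sum_zp_z\le T$, we can choose $z\ne o$ with $p_z\le T/(2^\ell-1)$. The runs on $A$ and $A_{z,1}$ coincide unless this evaluation occurs. The run on $A$ returns $o$ with probability at least $1/2$ and never returns $z$. Therefore

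$$P_1(o)\ge\tfrac12-p_z\qquad\text{and}\qquad P_1(z)\le p_z.$$

By (3), we get $p_z\ge1/4$, which proves the claim. □

The theorem also rules out efficient black-box samplers that are *interruptible* (Fill, 1998), meaning that the number of queries is independent of the output. If such a sampler made at most $T$ queries in expectation on every input, giving up after $2T$ queries would leave its output exact. Thus $T\ge(2^\ell-1)/8$.

## 6. Concluding Remarks

We showed that exact sampling does not require a bound that is both tight and certain. Replaying an importance sampler turns its random errors into the bias of a coin, and that bias can be divided out. For self-reducible problems, this makes exact sampling in expected polynomial time equivalent to randomized approximate counting. Theorem 5.2 shows what certainty still buys in a black-box reduction, namely a bounded running time.

We have not optimized the constants or run experiments, and we do not claim a faster practical algorithm for the permanent. It is open whether the number of calls in Theorem 3.4 can be made nearly linear in $\ell$ for constant $C$. Another question is which matrices admit a provably small spread for the naive nesting bound. For those, Corollary 2.4 would give an efficient exact sampler even if the bound itself is exponentially loose.
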